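\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hth}{\hat\theta}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\SP}{\mathcal{P}}

\title{Exact Barrier Conditions for Composite Adaptive Safety\\ under Time-Varying Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certainty-equivalence safety filter enforces the control barrier function inequality at a parameter estimate, with no robustness margin. Kamaldar showed that such a filter is safe when a logarithmic barrier drives the estimate, provided that the unknown parameter is constant and has a known bound. This paper determines which barriers remain safe when the parameter varies. We consider locally Lipschitz control-affine systems with linear parametric uncertainty, and trajectories along which the filter is feasible, the state and input are bounded, and the other terms of the update law are integrable. We prove three results. (i) Let the barrier have slope $-b$, with $b$ positive, continuous and nonincreasing, and let the parameter lie in a known compact convex set and have concave modulus of continuity $\omega$. The boundary is unreachable in finite time, for all such systems, if and only if $\int_0^1\sqrt{b(r)}\,\dd r/\omega(1/\sqrt{b(r)})=\infty$. Hence the reciprocal barrier tolerates every measurable parameter in the set, whereas the logarithmic barrier can fail for every H\"older exponent below one. (ii) If the safety regressor does not vanish on the boundary, the logarithmic barrier tolerates every measurable parameter in an $\ell^q$ ball with $2\le q\le3$, and it can fail for each $q>3$. (iii) An exponential barrier tolerates every bounded measurable parameter without a known bound, provided that the input and the other update terms grow at most linearly in the estimate.
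\end{abstract}

\section{Introduction}
A control barrier function (CBF) turns a state constraint into an affine constraint on the input \cite{ames}. The coefficients of that constraint come from a model, and the model usually contains unknown parameters. Many of these parameters, such as wind, friction and load, also change during operation, often at a rate for which no bound is available.

Robust designs subtract a worst-case margin from the constraint \cite{jankovic}. They tolerate any rate of variation, but they exclude inputs that are safe for the actual plant. Observer-based designs replace this margin with a bound on the observer error, which they compute from a bound on the rate of change of the uncertainty \cite{zhao,alan}.

Adaptive designs let the barrier drive the estimator. Taylor and Ames \cite{taylor} introduced this idea, Lopez, Slotine and How \cite{lsh} relaxed their constraint, and Lopez and Slotine \cite{ls} treated parameter-dependent barriers. More recently, Fisher, Autenrieb and Annaswamy \cite{fisher} used a buffer that depends on the tracking error, Mirtaba and Cohen \cite{mirtaba} used high-order tuners, and Dorsey, Garg and Goel \cite{dorsey} used a computable bound on the estimation error. All of these works assume a constant parameter and tighten the CBF inequality.

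The closest work is the composite adaptive CBF (CaCBF) of Kamaldar \cite{kam}. It leaves the inequality untightened and puts the gradient of a logarithmic barrier into the update law. Its main theorem gives forward invariance for a constant parameter in a known ball, for every adaptation gain and without excitation. The proof differentiates the parameter error. Time variation, even slow variation, is left there as future work, with leakage suggested as the remedy.

Several other lines of research supply ideas that we use. Gains that become singular at a constraint are the basis of funnel control \cite{funnel} and barrier Lyapunov functions \cite{tee}. Chen and Astolfi \cite{chen} handle fast parameters in stabilization by comparing the estimate with a constant and adding damping to the input. In online learning, projected gradient methods are analyzed against moving comparators \cite{zinkevich}, by cutting time into windows \cite{besbes}, and in continuous time \cite{kwon}. Curvature of the decision set is known to lower regret \cite{huang,kerdreux}. In our setting the gain depends on the safety margin, and the margin is consumed by the regret of the estimator. The question is whether this loop can exhaust the margin in finite time.

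This paper answers that question, and neither leakage nor tightening is needed. The results hold for locally Lipschitz data, along trajectories on which the filter is feasible and the signals satisfy the bounds stated in the abstract.
\begin{itemize}
\item For parameters in a known compact convex set, Theorem~\ref{thm:main} gives a necessary and sufficient condition on the barrier for each modulus of continuity. For arbitrary measurable parameters the condition is $\int_0^1\sqrt b=\infty$. The theorem contains the invariance and noise-robustness theorems of \cite{kam}. Corollary~\ref{cor:rate} adds an explicit exponential bound for the reciprocal barrier.
\item For regressors that do not vanish on the boundary, Theorem~\ref{thm:curved} gives the exact power of the singularity needed on uniformly convex parameter sets. Proposition~\ref{prop:margin} gives a margin that is uniform in time when, in addition, the parameter stays away from the boundary of its set.
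\item For inputs and auxiliary update terms that grow at most linearly in the estimate, Theorem~\ref{thm:free} removes the known bound on the parameter as well.
\end{itemize}
Example~\ref{ex:fail} shows that the issue arises for the algorithm of \cite{kam} itself: a varying parameter of arbitrarily small amplitude can steer it to the boundary. We know of no earlier safety guarantee for an untightened certainty-equivalence filter with such a gradient update under arbitrary parameter variation, and of no earlier necessary condition on the barrier.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:design} gives the controller. Section~\ref{sec:analysis} proves the results. Sections~\ref{sec:compare} and~\ref{sec:examples} contain a comparison and examples, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, and $L_fh\triangleq\nabla h^\T f$, with $L_Fh$ and $L_Gh$ the analogous row vectors. Along a trajectory we abbreviate $h(x(t))$ to $h(t)$ or $h$, and likewise for other functions. In the counterexamples we identify $\R^2$ with $\mathbb C$, and $y^\T\theta$ remains the real inner product. The letter $C$ denotes a finite constant that may change from line to line and is independent of the level index $j$.

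\section{Problem Formulation}\label{sec:problem}
Consider the system and safe set
\begin{equation}\label{eq:plant}
\dot x=f(x)+F(x)\theta(t)+G(x)u,\qquad \SC\triangleq\{x\in\R^n: h(x)\ge0\},
\end{equation}
on an interval $[0,T)$, where $\theta(t)\in\R^p$ is unknown and $u(t)$ lies in an input set $\mathcal U$. Let $\SC_+\triangleq\{x:h(x)>0\}$, and let $\psi\triangleq L_Fh$ be the safety regressor. A \emph{modulus} is a concave nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$. For a modulus, $\omega(r)/r$ is nonincreasing, and so $\omega$ is subadditive. We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The functions $f$, $F$, $G$ and $\nabla h$ are locally Lipschitz, and $\alpha\colon[0,\infty)\to[0,\infty)$ is a locally Lipschitz class-$\mathcal K$ function.
\item\label{A2} The parameter $\theta$ is measurable and takes values in a known compact convex set $\Theta$.
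\item\label{A3} There exist $M\ge0$ and a bounded nondecreasing function $\Lambda$ such that, for $0\le s<t<T$,
\[
\|\theta(t)-\theta(s)\|\le M\omega(t-s)+\Lambda(t)-\Lambda(s).
\]
\end{enumerate}

\begin{remark}
The controller does not know $M$ or $\Lambda$. The choice $\omega(r)=r$ covers parameters of bounded variation, and $\omega(r)=r^\nu$ covers $\nu$-H\"older parameters. For $\omega\equiv1$, \ref{A3} follows from \ref{A2}. That case includes $\theta(t)=\vartheta(t,x(t),u(t))$ for any unknown Borel function $\vartheta$ with values in $\Theta$. It therefore covers disturbances, nonlinear parametrizations and unmodeled terms that lie in $F(x)\Theta$.
\end{remark}

The objective is to keep $h$ positive while imposing on the input only the certainty-equivalence constraint
\begin{equation}\label{eq:ce}
L_fh(x)+\psi(x)\hth+L_Gh(x)u\ge-\alpha(h(x)),
\end{equation}
where $\hth$ is the current estimate.

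\section{Composite Adaptation with a General Barrier}\label{sec:design}
\begin{definition}
A \emph{gain} is a continuous nonincreasing function $b\colon(0,\infty)\to(0,\infty)$. Its \emph{barrier} is $B(r)\triangleq\int_r^1b(s)\,\dd s$. The gain has \emph{order} $k\ge0$ if $r^kb(r)$ extends to a positive $C^1$ function on $[0,1]$.
\end{definition}

Given $\Gamma\succ0$, we update the estimate by
\begin{equation}\label{eq:law}
\dot{\hth}=\SP_\Theta\Big(\Gamma\big(v-b(h(x))\psi(x)^\T\big),\,\hth\Big),
\end{equation}
where $\SP_\Theta(\xi,\hth)$ is the projection of $\xi$ onto the tangent cone of $\Theta$ at $\hth$ in the $\Gamma^{-1}$-weighted norm. The auxiliary signal $v$ collects all terms that serve stabilization or identification.

The law of \cite{kam} is the case in which $\Theta$ is a ball and
\begin{equation}\label{eq:kam}
b(r)=\frac1{r(1+r)},\qquad v=\kappa (L_FV)^\T+\gamma F^\T e.
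\end{equation}
Here $V$ is a control Lyapunov function (CLF), and $e$ is the prediction error $F(\theta-\hth)$ plus measurement noise. This \emph{logarithmic} gain has order one. The \emph{reciprocal} gain $b(r)=r^{-2}$ has order two.

\begin{definition}\label{def:exec}
An \emph{execution} on $[0,T)$, $T\le\infty$, consists of locally absolutely continuous $x$ and $\hth$ with values in $\SC_+$ and $\Theta$, and measurable $\theta$, $u$ and $v$, such that \eqref{eq:plant}, \eqref{eq:ce} and \eqref{eq:law} hold almost everywhere. It is \emph{regular} if $T<\infty$, $x$ and $u$ are bounded, and $v$ is integrable. It \emph{collides} if $T<\infty$ and $\inf_{t<T}h(t)=0$.
\end{definition}

\begin{remark}\label{rem:invariance}
Excluding collisions gives forward invariance in the usual sense. Suppose that $u$ and $v$ are functions of $(t,x,\hth)$ such that \eqref{eq:ce} holds. Suppose that they are measurable in $t$ and, on compact subsets of $[0,\infty)\times\SC_+\times\Theta$, bounded and Lipschitz in $(x,\hth)$. Then each initial condition in $\SC_+\times\Theta$ has a unique maximal execution, which leaves every compact subset of $\SC_+\times\Theta$ if $T<\infty$ \cite[Ch.~III]{brezis}. Hence a maximal execution that does not collide satisfies either $T=\infty$ or $\sup\|x\|=\infty$, and the latter is impossible if $\SC$ is compact.
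\end{remark}

The change of variables $\theta\mapsto\Gamma^{-1/2}\theta$, $F\mapsto F\Gamma^{1/2}$, $v\mapsto\Gamma^{1/2}v$ reduces \eqref{eq:law} to the case $\Gamma=I$, and it preserves our assumptions up to constants. \emph{We use these normalized variables unless $\Gamma$ is displayed}, and $D$ denotes the diameter of $\Theta$.

Two inequalities underlie the analysis. First, \eqref{eq:plant} and \eqref{eq:ce} give $\dot h\ge-\alpha(h)-\psi(\hth-\theta)$, and so
\begin{equation}\label{eq:dB}
\tfrac{\dd}{\dd t}B(h)\le b(h)\alpha(h)+b(h)\psi(\hth-\theta).
\end{equation}
Second, $\xi-\SP_\Theta(\xi,\hth)$ lies in the normal cone of $\Theta$ at $\hth$. Hence, for every absolutely continuous comparator $\vartheta(t)\in\Theta$,
\begin{equation}\label{eq:dE}
\tfrac{\dd}{\dd t}\tfrac12\|\hth-\vartheta\|^2\le-b(h)\psi(\hth-\vartheta)+D\|v\|+\|\hth-\vartheta\|\|\dot\vartheta\|.
\end{equation}
The argument of \cite{kam} adds these inequalities with $\vartheta=\theta$. We instead choose comparators that move more slowly than $\theta$.

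\section{Closed-Loop Analysis}\label{sec:analysis}
The first lemma compares $\hth$ with a weighted average of $\theta$ on each of several windows. The weight is chosen so that only the variation of the regressor contributes to the error.

\begin{lemma}\label{lem:window}
Consider an execution under \ref{A1} and \ref{A2}, and let $0\le\sigma_0<\dots<\sigma_N<T$. Let $I_l\triangleq[\sigma_{l-1},\sigma_l]$, let $o_l$ be the diameter of $\theta(I_l)$, and let $t\mapsto\psi(t)$ be $L$-Lipschitz on $[\sigma_0,\sigma_N]$. Then
\begin{align}
B(h(\sigma_N))-B(h(\sigma_0))\le{}&\frac{D^2}2+\int_{\sigma_0}^{\sigma_N}\big(b(h)\alpha(h)+D\|v\|\big)\dd t+\sum_{l=1}^{N-1}\min\Big\{\frac{D^2}2,\,D(o_l+o_{l+1})\Big\}\notag\\
&+L\sum_{l=1}^No_l\int_{I_l}b(h(t))(\sigma_l-t)\,\dd t.\label{eq:window}
\end{align}
\end{lemma}

\begin{proof}
Let $\bar\theta_l\triangleq\int_{I_l}b(h)\theta\,\dd t\big/\int_{I_l}b(h)\,\dd t$. Then $\bar\theta_l\in\Theta$, and $\|\bar\theta_l-\theta(t)\|\le o_l$ on $I_l$. Adding \eqref{eq:dB} and \eqref{eq:dE} with $\vartheta=\bar\theta_l$ gives, on $I_l$,
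\[
\tfrac{\dd}{\dd t}\big(B(h)+\tfrac12\|\hth-\bar\theta_l\|^2\big)\le b(h)\alpha(h)+D\|v\|+b(h)\psi(\bar\theta_l-\theta).
\]
Since $\int_{I_l}b(h)(\bar\theta_l-\theta)\,\dd t=0$,
\[
\int_{I_l}b(h)\psi(\bar\theta_l-\theta)\,\dd t=\int_{I_l}b(h)\big(\psi-\psi(\sigma_l)\big)(\bar\theta_l-\theta)\,\dd t\le Lo_l\int_{I_l}b(h)(\sigma_l-t)\,\dd t.
\]
At $\sigma_l$, replacing $\bar\theta_l$ with $\bar\theta_{l+1}$ raises the quadratic term by at most $D^2/2$, and also by at most $D\|\bar\theta_{l+1}-\bar\theta_l\|\le D(o_l+o_{l+1})$. Summing over $l$, and using that the quadratic term lies in $[0,D^2/2]$ at both ends, yields \eqref{eq:window}.
\end{proof}

The second lemma is a discrete Osgood criterion. It lets us treat gains with no regularity beyond continuity and monotonicity.

\begin{lemma}\label{lem:levels}
Let $b$ be a gain. Let $\mu\colon(0,1]\to(0,\infty)$ be nondecreasing, with $b\mu$ nonincreasing and $\int_0^1\dd r/\mu(r)=\infty$. Then $B(0^+)=\infty$. For $K>0$ and $j\ge0$, define $r_j$ by $B(r_j)=jK$, and let
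\begin{equation}\label{eq:Aj}
A_j\triangleq\frac1{1-r_{j+1}/r_j}+b(r_j)\mu(r_j)\ge1.
\end{equation}
Then $\sum_j1/A_j=\infty$, and $rb(r)\le2KA_j$ for all $j\ge1$ and $r\in[r_j,r_{j-1}]$.
\end{lemma}

\begin{proof}
Since $b\ge b(1)\mu(1)/\mu$ on $(0,1]$, we have $B(0^+)=\infty$, and thus $r_j\downarrow0$. For $r\in[r_j,r_{j-1}]$, monotonicity gives $b(r)(r-r_{j+1})\le\int_{r_{j+1}}^rb\le2K$. Hence $rb(r)\le2K/(1-r_{j+1}/r)\le2KA_j$.

Next, $\int_0^1\dd r/(r+\mu(r))=\infty$. This is immediate if $\mu(r)\ge r$ for all small $r$. Otherwise there are arbitrarily small $\varrho$ with $\mu(\varrho)<\varrho$. For each of them $\int_0^\varrho\dd r/(r+\mu(r))\ge1/2$, which excludes convergence.

Let $a_j\triangleq\int_{r_{j+1}}^{r_j}\dd r/(r+\mu(r))$, so that $\sum_ja_j=\infty$. Since $a_j\le\ln(r_j/r_{j+1})$, we have $1-r_{j+1}/r_j\ge1-e^{-a_j}\ge\frac12\min\{1,a_j\}$. Moreover,
\[
a_j\le\int_{r_{j+1}}^{r_j}\frac{b(r)}{b(r)\mu(r)}\,\dd r\le\frac K{b(r_j)\mu(r_j)}.
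\]
Therefore $1/A_j\ge\min\{1,a_j\}/(2+K)$, and the series diverges.
\end{proof}

We now state the main result. For a gain $b$ and a modulus $\omega$, let
\begin{equation}\label{eq:taumu}
\tau(r)\triangleq b(r)^{-1/2},\qquad\mu_\omega(r)\triangleq\tau(r)\,\omega(\tau(r)).
\end{equation}
Necessity is witnessed by a single plant with state $x=(z,y)\in\R\times\R^2$:
\begin{equation}\label{eq:test}
\dot z=y^\T\theta+u_1,\qquad\dot y=u_2,\qquad h(x)=z,\qquad\psi(x)=y^\T.
\end{equation}

\begin{theorem}\label{thm:main}
Let $b$ be a gain and $\omega$ a modulus, and consider the condition
\begin{equation}\label{eq:cond}
\int_0^1\frac{\sqrt{b(r)}}{\omega\big(1/\sqrt{b(r)}\big)}\,\dd r=\infty.
\end{equation}
\begin{enumerate}[label=\roman*)]
\item If \eqref{eq:cond} holds, then, for every system satisfying \ref{A1}--\ref{A3} and every $\Gamma\succ0$, no regular execution collides.
\item If \eqref{eq:cond} fails, consider \eqref{eq:test} with $\Theta$ the unit disc, $\Gamma=I$, $v=0$ and any $\alpha$. For all $z_0\in(0,1]$ and $M>0$, there is a regular execution that starts at $h=z_0$ and collides. Its parameter satisfies $\|\theta\|\le M$ and \ref{A3} with $\Lambda=0$.
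\end{enumerate}
\end{theorem}

\begin{proof}
To prove i), note that $\mu_\omega$ is nondecreasing, that $b\mu_\omega=\omega(\tau)/\tau$ is nonincreasing, and that \eqref{eq:cond} reads $\int_0^1\dd r/\mu_\omega=\infty$. Thus Lemma~\ref{lem:levels} applies with $\mu=\mu_\omega$.

Suppose that a regular execution collides. Since $x$, $u$ and $\theta$ are bounded, $x$ is Lipschitz on $[0,T)$. Hence $\psi(t)$ is $L$-Lipschitz for some $L$, the limit $x(T^-)$ exists, and $h(t)\to0$ as $t\uparrow T$. Let $\bar\Lambda\triangleq\sup\Lambda-\inf\Lambda$, and take
\[
K\triangleq1+\frac{D^2}2+D\int_0^T\|v\|\,\dd t+\Big(2D+\frac L2\Big)\big(M\omega(\tau(1))+\bar\Lambda\big).
\]
For large $j$, let $t_j$ be the first time at which $h=r_j$, and let $s_j$ be the last time before $t_j$ at which $h=r_{j-1}$. We call $J_j\triangleq[s_j,t_j]$ the $j$th \emph{crossing interval}. These intervals have disjoint interiors, and $s_j\to T$. On $J_j$ we have $r_j\le h\le r_{j-1}\le1$, and $B(h)$ increases by exactly $K$ across $J_j$.

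Let $\Delta\triangleq\tau(r_j)$, and divide $J_j$ into $N\le1+|J_j|/\Delta$ windows of length at most $\Delta$. Since $b(h)\le\Delta^{-2}$ on $J_j$, each integral in the last sum of \eqref{eq:window} is at most $1/2$. The two sums in \eqref{eq:window} therefore total at most $(2D+L/2)\sum_lo_l$. By \ref{A3},
\[
\sum_lo_l\le NM\omega(\Delta)+\bar\Lambda\le M|J_j|\,b(r_j)\mu_\omega(r_j)+M\omega(\tau(1))+\bar\Lambda.
\]
Since $\alpha(r)\le Cr$ on $[0,1]$, Lemma~\ref{lem:levels} gives $b(h)\alpha(h)\le CA_j$ on $J_j$. Lemma~\ref{lem:window} now yields $K\le K-1+C|J_j|A_j$. Hence $|J_j|\ge1/(CA_j)$ for all large $j$, and $T\ge\sum_j|J_j|=\infty$, which is a contradiction.

To prove ii), choose $\epsilon\in(0,M/3]$ with $\epsilon\,\omega(\tau(1))\le\min\{1,M\}$. The function
\[
r\mapsto\frac2\epsilon\int_r^{z_0}\frac{\dd s}{\mu_\omega(s)}+\tau(z_0)-\tau(r)
\]
is continuous and strictly decreasing. Because \eqref{eq:cond} fails, it maps $(0,z_0]$ onto $[0,T)$ for some $T<\infty$. Let $z(t)$ be its inverse, and write $\tau_t\triangleq\tau(z(t))$. Then $z(t)\to0$ as $t\uparrow T$, and, for $s<t$,
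\begin{equation}\label{eq:clock}
0\le\tau_s-\tau_t\le t-s,\qquad0\le z(s)-z(t)\le\tfrac\epsilon2\mu_\omega(z(s))(t-s).
\end{equation}
Define $\varphi(t)\triangleq\int_0^t\dd s/\tau_s$ and
\begin{equation}\label{eq:spiral}
\hth=\tfrac12e^{\ii\varphi},\qquad y=-\tfrac\ii2\tau_te^{\ii\varphi},\qquad\theta=\ii\epsilon\,\omega(\tau_t)e^{\ii\varphi}.
\end{equation}
The estimate lies in the interior of $\Theta$, and $\dot{\hth}=\ii e^{\ii\varphi}/(2\tau_t)=-b(z)y$. Thus \eqref{eq:law} holds. Moreover, $y^\T\hth=0$ and $y^\T\theta=-\frac\epsilon2\mu_\omega(z)$.

Set $u_1\triangleq\dot z+\frac\epsilon2\mu_\omega(z)$ and $u_2\triangleq\dot y$, so that \eqref{eq:test} holds. By \eqref{eq:clock}, almost everywhere $0\le u_1\le\frac\epsilon2\mu_\omega(z_0)$ and $\|u_2\|\le1$. The left side of \eqref{eq:ce} equals $u_1\ge0$, so \eqref{eq:ce} holds. The execution is therefore regular and collides, and $\|\theta\|\le\min\{1,M\}$.

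It remains to check \ref{A3}. For $s<t$, we have $0\le\varphi(t)-\varphi(s)\le(t-s)/\tau_t$, and so
\[
\|\theta(t)-\theta(s)\|\le\epsilon\big(\omega(\tau_s)-\omega(\tau_t)\big)+\epsilon\,\omega(\tau_t)\min\{2,(t-s)/\tau_t\}.
\]
The first term is at most $\epsilon\omega(t-s)$, by \eqref{eq:clock} and subadditivity. The second is at most $2\epsilon\omega(t-s)$. This follows from monotonicity of $\omega$ if $t-s\ge\tau_t$, and from monotonicity of $\omega(r)/r$ otherwise. Since $3\epsilon\le M$, the proof is complete.
\end{proof}

\begin{remark}\label{rem:contains}
Condition \eqref{eq:cond} reads $\int_0^1b=\infty$ for $\omega(r)=r$, and $\int_0^1\sqrt b=\infty$ for $\omega\equiv1$. Multiplying $b$ by a constant does not affect it, so a larger adaptation gain cannot repair a barrier that is too weak.

Theorem~\ref{thm:main} contains the two safety theorems of \cite{kam}. There, $L_Gh\ne0$ on $\SC$, so the quadratic program (QP) has a feasible point that is continuous in $(x,\hth)$. Comparing costs shows that the optimal input is bounded on bounded subsets of $\SC\times\Theta$, and grows at most linearly in $\hth$. The signal $v$ in \eqref{eq:kam} is integrable along bounded trajectories if the noise is integrable, so the noise need not be bounded. For a constant parameter every $o_l$ vanishes, and the Lipschitz continuity of $\nabla h$ is not used.
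\end{remark}

With the true parameter and $\alpha(r)=\alpha_0r$, the CBF inequality guarantees $h(t)\ge h(0)e^{-\alpha_0t}$. The reciprocal gain gives a bound of the same form, however fast the parameter varies.

\begin{corollary}\label{cor:rate}
Assume \ref{A1} and \ref{A2} with $D>0$, and let $b(r)=r^{-2}$ and $\alpha(r)\le\alpha_0r$. Consider an execution, with $T\le\infty$, along which $\|v\|\le\bar v$ and $\psi(t)$ is $L$-Lipschitz, $L>0$. Then, for all $t\in[0,T)$,
\begin{equation}\label{eq:rate}
h(t)\ge\frac{e^{-\alpha_1t}}{1/h(0)+D^2/2+D\bar v/\alpha_1},\qquad\alpha_1\triangleq\alpha_0+\sqrt{LD^3}.
\end{equation}
\end{corollary}

\begin{proof}
For $\eta>0$, let $Y$ solve $\dot Y=\alpha_1Y+D\bar v$ with $Y(0)=1/h(0)+D^2/2+\eta$. Suppose that there is a first time $t_*$ at which $1/h=Y$. Let $S\triangleq\int_0^{t_*}Y\,\dd t$ and $\ell\triangleq\sqrt{D/L}$. Divide $[0,t_*]$ into windows on which $\ell_l\triangleq\int_{I_l}Y\,\dd t$ equals $\ell$, except that $\ell_N\le\ell$. Then $N-1\le S/\ell$.

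On $[0,t_*]$ we have $b(h)\alpha(h)\le\alpha_0Y$ and $b(h)\le Y^2$. Since $Y$ is increasing,
\[
\int_{I_l}b(h)(\sigma_l-t)\,\dd t\le\int_{I_l}Y(t)\int_t^{\sigma_l}Y(s)\,\dd s\,\dd t=\frac{\ell_l^2}2\le\frac{\ell\,\ell_l}2.
\]
Lemma~\ref{lem:window}, with $o_l\le D$, gives
\[
\frac1{h(t_*)}\le\frac1{h(0)}+\frac{D^2}2+D\bar vt_*+\Big(\alpha_0+\frac{D^2}{2\ell}+\frac{LD\ell}2\Big)S=Y(t_*)-\eta,
\]
which is a contradiction. Thus $1/h<Y\le(Y(0)+D\bar v/\alpha_1)e^{\alpha_1t}$, and letting $\eta\downarrow0$ yields \eqref{eq:rate}.
\end{proof}

In the original variables with $\Gamma=\gamma_0I$, the excess rate $\alpha_1-\alpha_0$ equals $\sqrt{LD^3/\gamma_0}$. Example~\ref{ex:rate} shows that the order $\gamma_0^{-1/2}$ cannot be improved.

In \eqref{eq:spiral}, the regressor vanishes at the point of collision when $b$ is unbounded. We next exclude this possibility.
\begin{enumerate}[label=(A\arabic*),start=4]
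\item\label{A4} If $h(x)=0$, then $\psi(x)\ne0$.
\end{enumerate}
The required barrier then depends on the shape of $\Theta$. For $q\in[2,\infty)$, the set $\Theta$ is \emph{$q$-uniformly convex} if there exists $c_\Theta>0$ such that, for all $\vartheta,\vartheta'\in\Theta$, it contains the ball of radius $c_\Theta\|\vartheta-\vartheta'\|^q$ centered at $(\vartheta+\vartheta')/2$. For $q=\infty$ we impose no condition. The unit ball of $\ell^q$ has this property, by Clarkson's inequality $\|\vartheta+\vartheta'\|_q^q+\|\vartheta-\vartheta'\|_q^q\le2^{q-1}(\|\vartheta\|_q^q+\|\vartheta'\|_q^q)$ \cite{clarkson}.

\begin{theorem}\label{thm:curved}
Let $q\in[2,\infty]$, let $b$ be a gain of order $k$, and let $k_q\triangleq\max\{1,\,2-3/q\}$.
\begin{enumerate}[label=\roman*)]
\item If $k\ge k_q$, then, for every system satisfying \ref{A1}, \ref{A2} and \ref{A4} with $q$-uniformly convex $\Theta$, and every $\Gamma\succ0$, no regular execution collides.
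\item If $k<k_q$, then there is a system satisfying \ref{A1}, \ref{A2} and \ref{A4}, with $\Theta$ the unit ball of $\ell^q$ in $\R^3$, $\Gamma=I$ and $v=0$, that has a colliding regular execution.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove i), note that the case $q=\infty$ follows from Theorem~\ref{thm:main} with $\omega\equiv1$. A bounded $q$-uniformly convex set with $q<3$ is $3$-uniformly convex, so we may assume that $3\le q<\infty$. Then $\mu\triangleq b^{-q/(2q-3)}$ satisfies the hypotheses of Lemma~\ref{lem:levels}, because $kq/(2q-3)\ge1$.

Suppose that a regular execution collides. Take $K\triangleq1+D^2+2D\int_0^T\|v\|\,\dd t$, and define $L$ and the crossing intervals $J_j$ as in the proof of Theorem~\ref{thm:main}. By \ref{A4}, $\|\psi\|$ is bounded away from zero on $J_j$, uniformly for large $j$. Since $k\ge1$, we have $b(r)\ge1/(Cr)$ on $(0,1]$, and so $\ln(r_{j-1}/r_j)\le CK$. Because $b$ has order $k$, it follows that there exists $c_1>0$ such that, on $J_j$,
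\begin{equation}\label{eq:comparable}
c_1\epsilon^{3-2q}\le b(h)\le\epsilon^{3-2q},\qquad\epsilon\triangleq b(r_j)^{-1/(2q-3)}.
\end{equation}

Let $\theta^\circ(t)$ minimize $\psi(t)\vartheta$ over $\vartheta\in\Theta$. Comparing $\theta^\circ$ with the points of the ball centered at $(\vartheta+\theta^\circ)/2$ shows that $\psi(\vartheta-\theta^\circ)\ge2c_\Theta\|\psi\|\|\vartheta-\theta^\circ\|^q$. Thus there exists $c_2>0$, independent of $j$, such that
\begin{equation}\label{eq:growth}
\psi(t)(\vartheta-\theta^\circ(t))\ge c_2\|\vartheta-\theta^\circ(t)\|^q,\qquad\vartheta\in\Theta,\ t\in J_j.
\end{equation}
For $s,t\in J_j$, let $\delta\triangleq\theta^\circ(s)-\theta^\circ(t)$. Since $\psi(s)\delta\le0$, we obtain
\[
c_2\|\delta\|^q\le\psi(t)\delta\le(\psi(t)-\psi(s))\delta\le L|t-s|\|\delta\|.
\]
Let $\Delta\triangleq\epsilon^{q-1}$ and $H\triangleq(L/c_2)^{1/(q-1)}$. If $|t-s|\le\Delta$, then $\|\delta\|\le H\epsilon$ and $\psi(t)\delta\le LH\epsilon^q$. Therefore the comparator
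\[
\vartheta(t)\triangleq\frac1\Delta\int_{t-\Delta}^t\theta^\circ(\max\{s,s_j\})\,\dd s\in\Theta
\]
satisfies $\|\vartheta-\theta^\circ\|\le H\epsilon$, $\psi(\vartheta-\theta^\circ)\le LH\epsilon^q$ and $\|\dot\vartheta\|\le H\epsilon^{2-q}$ on $J_j$.

Let $g\triangleq\psi(\hth-\theta^\circ)$ and $d\triangleq\|\hth-\theta^\circ\|$. Then $\psi(\hth-\theta)\le g$ and $\psi(\hth-\vartheta)\ge g-LH\epsilon^q$. Add \eqref{eq:dB} to twice \eqref{eq:dE}, and then use \eqref{eq:comparable} and \eqref{eq:growth}:
\begin{align*}
\tfrac{\dd}{\dd t}\big(B(h)+\|\hth-\vartheta\|^2\big)
&\le b(h)\alpha(h)+2D\|v\|-b(h)g+2b(h)LH\epsilon^q+2(d+H\epsilon)H\epsilon^{2-q}\\
&\le b(h)\alpha(h)+2D\|v\|+\epsilon^{3-q}\big[2LH+2H^2+2H(d/\epsilon)-c_1c_2(d/\epsilon)^q\big].
\end{align*}
The bracket is bounded above, uniformly in $d/\epsilon\ge0$, and $\epsilon^{3-q}=b(r_j)\mu(r_j)\le A_j$. Also $b(h)\alpha(h)\le CA_j$ by Lemma~\ref{lem:levels}. Integrating over $J_j$ gives $K\le K-1+C|J_j|A_j$, which again contradicts $T<\infty$.

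To prove ii), write $\theta=(\theta_a,\theta_3)\in\R^2\times\R$, and consider
\[
\dot z=y^\T\theta_a+\theta_3+u_1,\qquad\dot y=u_2,\qquad h=z,\qquad\psi=[\,y^\T\ \ 1\,].
\]
If $k<1$, choose $z_0$ with $\int_0^{z_0}b\le1/4$. Then $y=0$, $\theta=(0,0,-1)$, $u_1=1/2$, $u_2=0$, $z=z_0-t/2$ and $\hth=(0,0,-2\int_z^{z_0}b)$ form a colliding regular execution.

Otherwise, $q>3$ and $1\le k<2-3/q$. Let $q'$ be the conjugate exponent of $q$. Since $2-3/q=(3-q')/q'$, we can choose $a$ and $m$ with
\[
\frac k{3-q'}<a<\frac1{q'},\qquad\max\{aq',\,1-a\}<m<1.
\]
Let $c\triangleq2a-k$. Then $c>a(q'-1)\ge0$, and thus $c(q-1)>a$ if $q<\infty$. Let $\dot z=-z^m$, with $z(0)=z_0$ small, so that $z$ reaches zero in finite time. Let $\dot\varphi=z^{-a}$ and $\xi\triangleq z^ce^{\ii\varphi}$. Then
\[
\zeta\triangleq\frac{\dot\xi}{b(z)}=\frac{z^a}{z^kb(z)}\big(\ii-cz^{a+m-1}\big)e^{\ii\varphi}.
\]
Since $a+m>1$, the norm $\|\zeta\|$ is comparable to $z^a$, and $\dot\zeta$ is bounded.

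Near $(0,0,-1)$, the set $\Theta$ is the epigraph of $\chi(\xi)\triangleq-(1-\|\xi\|_q^q)^{1/q}$, with $\chi\equiv-1$ if $q=\infty$. Let $\eta\triangleq\nabla\chi(\xi)$, which is zero if $q=\infty$. For finite $q$, we have $\eta=O(z^{c(q-1)})=o(z^a)$. Moreover, $\nabla^2\chi(\xi)=O(z^{c(q-2)})$ and $\dot\xi=O(z^{c-a})$, so $\dot\eta$ is bounded. Define
\[
\hth\triangleq(\xi,\chi(\xi)),\qquad y\triangleq-\zeta-(1+\eta^\T\zeta)\eta.
\]
The velocity $\dot{\hth}=b(z)(\zeta,\eta^\T\zeta)$ is tangent to the boundary of $\Theta$, and
\[
-b(z)\psi^\T-\dot{\hth}=b(z)(1+\eta^\T\zeta)\,(\eta,-1)
\]
is an outward normal when $z_0$ is small. Hence \eqref{eq:law} holds. Furthermore, $\|y\|$ is comparable to $z^a$, and $u_2\triangleq\dot y$ is bounded.

Finally, let $\theta(t)$ be a measurable minimizer of $\psi(t)\vartheta$ over $\Theta$. For some $c_3>0$ and small $z_0$,
\[
\psi\theta=-(1+\|y\|_{q'}^{q'})^{1/q'}\le-1-c_3z^{aq'},\qquad\psi\hth\ge-1-O(z^{a+c}).
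\]
Since $a+c>aq'$ and $m>aq'$, we have $\psi(\hth-\theta)\ge z^m$ if $z_0$ is small enough. The bounded input $u_1\triangleq-z^m-\psi\theta$ produces $\dot z=-z^m$ and satisfies $\psi\hth+u_1\ge0$. Thus \eqref{eq:ce} holds, which confirms ii).
\end{proof}

In particular, under \ref{A4}, the unmodified law \eqref{eq:kam} on a Euclidean ball tolerates every measurable parameter in that ball.

The preceding results allow $h(t)\to0$ as $t\to\infty$, as the exact-model filter does. Overestimating $\Theta$ prevents this when the regressor is bounded away from zero near the boundary, whatever the shape of $\Theta$.

\begin{proposition}\label{prop:margin}
Assume \ref{A1} and \ref{A2}, and let $B(0^+)=\infty$. Consider an execution, with $T\le\infty$, along which $\|v\|\le\bar v$, $\psi(t)$ is $L$-Lipschitz, and $\|\psi\|\ge\underline\psi>0$ whenever $h\le\bar r$, where $\bar r>0$. Assume that, for some $\epsilon>0$, $\Theta$ contains the ball of radius $\epsilon$ centered at $\theta(t)$ for all $t$. Choose $r_*\in(0,\bar r]$ so small that
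\[
\alpha(r_*)\le\frac{\epsilon\underline\psi}4,\qquad b(r_*)\frac{\epsilon\underline\psi}4\ge D\Big(\bar v+\frac{LD^2}{\epsilon\underline\psi}\Big).
\]
Then $B(h(t))\le B(\min\{h(0),r_*\})+D^2/2$ for all $t\in[0,T)$. In particular, $h$ is bounded away from zero.
\end{proposition}

\begin{proof}
Fix $\vartheta_0\in\Theta$, and let $\eta\triangleq\epsilon\underline\psi/D^2$. Let $\vartheta(t)$ minimize $\psi(t)\vartheta+\frac\eta2\|\vartheta-\vartheta_0\|^2$ over $\Theta$. This point is the projection of $\vartheta_0-\psi^\T/\eta$ onto $\Theta$, so $\|\dot\vartheta\|\le L/\eta$. When $h\le r_*$, comparison with $\theta-\epsilon\psi^\T/\|\psi\|\in\Theta$ gives $\psi(\vartheta-\theta)\le-\epsilon\underline\psi+\eta D^2/2=-\epsilon\underline\psi/2$. By \eqref{eq:dB} and \eqref{eq:dE}, at such times,
\[
\tfrac{\dd}{\dd t}\big(B(h)+\tfrac12\|\hth-\vartheta\|^2\big)\le b(h)\big(\alpha(h)-\epsilon\underline\psi/2\big)+D(\bar v+L/\eta)\le0.
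\]
If $h(t)\ge r_*$, there is nothing to prove. Otherwise, integrate from the last earlier time at which $h=r_*$, or from $0$ if there is none.
\end{proof}

We finally remove the known set $\Theta$. Given a gain $b$, replace the barrier $B$ with $e^B$, and drop the projection:
\begin{equation}\label{eq:free}
\dot{\hth}=\Gamma\big(v-b_{\rm e}(h)\psi^\T\big),\qquad b_{\rm e}\triangleq b\,e^B.
\end{equation}
For the reciprocal gain, the new barrier is $e^{1/r-1}$. Executions are defined as before, with $\Theta=\R^p$ and with \eqref{eq:free} in place of \eqref{eq:law}. Since $\hth$ is no longer bounded a priori, we call an execution \emph{linearly bounded} if $T<\infty$, $x$ and $\theta$ are bounded, and $\|u\|+\|v\|\le C(1+\|\hth\|)$ for some $C$. The controller knows none of these bounds. By Remark~\ref{rem:contains}, the QP and the auxiliary signal of \cite{kam} satisfy the last inequality when $x$, $\theta$ and the noise are bounded.

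\begin{theorem}\label{thm:free}
Assume \ref{A1}, and consider the update law \eqref{eq:free}.
\begin{enumerate}[label=\roman*)]
\item If $\int_0^1\sqrt{b(r)}\,\dd r=\infty$, then, for every $\Gamma\succ0$ and every linearly bounded execution, $\hth$ and $u$ are bounded and $\inf_{t<T}h(t)>0$.
\item If $b$ has order $k\in(0,2)$, then \eqref{eq:test}, with $\Gamma=I$ and $v=0$, has a linearly bounded execution that collides.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove i), let $W\triangleq e^{B(h)}+\frac12\|\hth\|^2$. As in \eqref{eq:dB},
\begin{equation}\label{eq:dW}
\dot W\le b_{\rm e}(h)\alpha(h)+\hth^\T v-b_{\rm e}(h)\psi\theta.
\end{equation}
Apply Lemma~\ref{lem:levels} with $\mu=b^{-1/2}$ and $K=1$. Since $B(0^+)=\infty$, it suffices to show that $W$ is bounded. Suppose that it is not. For large $j$, let $t_j$ be the first time at which $W=Y\triangleq e^j$, and let $J_j\triangleq[t_{j-1},t_j]$. On $J_j$,
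\[
h\ge r_j,\qquad b_{\rm e}(h)\le b(r_j)Y,\qquad\|\hth\|+\|v\|+\|\dot\psi\|\le C\sqrt Y.
\]
Since $b_{\rm e}$ is nonincreasing, $b_{\rm e}(h)(h-r_{j+1})\le\int_{r_{j+1}}^hb_{\rm e}\le e^{j+1}$, and so $hb_{\rm e}(h)\le eYA_j$. Because $h$ is bounded, $\alpha(h)\le Ch$. Thus the first two terms of \eqref{eq:dW} total at most $CYA_j$.

Divide $J_j$ into at most $1+|J_j|/\Delta$ windows of length at most $\Delta\triangleq(b(r_j)Y)^{-1/2}$. On a window $I$ with right endpoint $\sigma$, let $\bar\theta$ be the average of $\theta$ with weight $b_{\rm e}(h)$. By \eqref{eq:free},
\[
-\int_Ib_{\rm e}(h)\psi\theta\,\dd t=\bar\theta^\T\int_I\big(\dot{\hth}-v\big)\dd t+\int_Ib_{\rm e}(h)\big(\psi-\psi(\sigma)\big)(\bar\theta-\theta)\,\dd t\le C\sqrt Y.
\]
Here we used that $\theta$ is bounded, that $|I|\le T$, and that $b_{\rm e}(h)\Delta^2\le1$. Since $\sqrt Y/\Delta=Y\sqrt{b(r_j)}\le YA_j$, integrating \eqref{eq:dW} over $J_j$ gives
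\[
(1-e^{-1})Y\le CY|J_j|A_j+C\sqrt Y.
\]
Hence $|J_j|\ge1/(CA_j)$ for large $j$, which contradicts $T<\infty$.

To prove ii), choose $m$ with $\max\{k/2,\,1-k/2\}<m<1$. Let $\dot z=-z^m$, with $z(0)\le1$ small, and write $\tau=\tau(z)$ and $\varrho\triangleq e^{B(z)/2}\ge1$. Define $\dot\varphi=\varrho/\tau$ and
\[
\hth=\varrho e^{\ii\varphi},\qquad y=-\Big(\frac{z^m}{2\varrho}+\ii\tau\Big)e^{\ii\varphi},\qquad\theta=\ii e^{\ii\varphi}.
\]
Since $\dot\varrho=\frac12\varrho\,b(z)z^m$ and $b_{\rm e}(z)=b(z)\varrho^2$, we have $\dot{\hth}=-b_{\rm e}(z)y$. The choice of $m$ makes $z^m/\tau$, $z^{2m-1}$ and $\dot\tau=O(z^{k/2-1+m})$ bounded. Differentiating $y$ therefore shows that $u_2\triangleq\dot y$ satisfies $\|u_2\|\le C\varrho=C\|\hth\|$.

Finally, $y^\T\theta=-\tau$ and $y^\T\hth=-z^m/2$. The bounded input $u_1\triangleq\tau-z^m$ produces $\dot z=-z^m$. The left side of \eqref{eq:ce} equals $\tau-\frac32z^m$, which is nonnegative for small $z(0)$ because $m>k/2$. Since $z$ reaches zero in finite time, the execution collides.
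\end{proof}

\section{Comparison with Robust and Adaptive CBFs}\label{sec:compare}
The robust constraint requires \eqref{eq:ce} for every value of the parameter in $\Theta$. As observed in \cite{kam}, every input that satisfies it also satisfies \eqref{eq:ce} at each $\hth\in\Theta$. This inclusion is unaffected by the choice of $b$. With the reciprocal gain, the adaptive filter thus keeps the larger input set and tolerates the same parameter signals as the robust filter.

Table~\ref{tab:orders} summarizes the thresholds for gains of order $k$. The guarantee of \cite{kam} is the case of a constant parameter and $k=1$ in the first row.

\begin{table}[ht]
\centering\small
\caption{Necessary and sufficient order of the gain for excluding collisions over each class. The first four rows concern regular executions of \eqref{eq:law} under \ref{A1} and \ref{A2}. The last row concerns linearly bounded executions of \eqref{eq:free} under \ref{A1}, with $k>0$.}\label{tab:orders}
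\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Parameter & Further conditions & Order & Result\\
\midrule
Bounded variation & None & $k\ge1$ & Theorem~\ref{thm:main}\\
$\nu$-H\"older, $0<\nu\le1$ & None & $k\ge2/(1+\nu)$ & Theorem~\ref{thm:main}\\
Measurable & None & $k\ge2$ & Theorem~\ref{thm:main}\\
Measurable & \ref{A4}, $q$-uniformly convex $\Theta$ & $k\ge\max\{1,2-3/q\}$ & Theorem~\ref{thm:curved}\\
Measurable & Unknown bound, barrier $e^B$ & $k\ge2$ & Theorem~\ref{thm:free}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Necessity refers to the whole class of systems and of inputs that satisfy \eqref{eq:ce}. A particular plant, or a particular rule for choosing $u$, may be safe with a weaker barrier. Sufficiency needs no relative-degree assumption and allows any input set $\mathcal U$, but it presupposes that \eqref{eq:ce} is feasible along the trajectory. We do not treat the parameter-dependent barriers of \cite{ls}, the high-order constraints of \cite{fisher}, or the recovery from unsafe states of \cite{dorsey}.
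\end{remark}

\section{Examples}\label{sec:examples}
Both examples are exact solutions, so no simulation is involved.

\begin{example}\label{ex:fail}
\emph{Collision of the CaCBF algorithm under a small varying parameter.}
The algorithm of \cite{kam} uses \eqref{eq:kam}. With unit input weight, it chooses $(u,\delta)$, $\delta\ge0$, to minimize $\frac12\|u\|^2+\rho\delta^2$ subject to \eqref{eq:ce} and
\begin{equation}\label{eq:clf}
L_fV+L_FV\hth+L_GVu\le-\lambda V+\delta.
\end{equation}
Fix any $\kappa,\lambda,\rho>0$, $\gamma\ge0$ and $\Gamma=\gamma_0I\succ0$. Let $x=(z,y,w)\in\R\times\R^2\times\R$, and let $\theta=(\theta_a,\theta_b)$ lie in the unit ball of $\R^2\times\R^2$. Consider
\[
\dot z=y^\T\theta_a+u_1,\qquad\dot y=\theta_b+u_2,\qquad\dot w=-\lambda w+u_3,\qquad h=1+z,\qquad V=\tfrac12\|x\|^2.
\]
This plant is fully actuated and the origin lies in $\SC_+$. It satisfies all hypotheses of the invariance theorem of \cite{kam}, except that $\theta$ will not be constant. Without noise, and while the projection is inactive, the update law reads
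\[
\dot{\hth}_a=-\gamma_0\beta y,\qquad\dot{\hth}_b=\gamma_0\big(\kappa y+\gamma(\theta_b-\hth_b)\big),\qquad\beta\triangleq\frac1{h(1+h)}-\kappa z-\gamma y^\T(\theta_a-\hth_a).
\]
For small $\epsilon>0$ and $t\in[0,1)$, let $u=0$, $w=2e^{\lambda(1-t)}$, and
\[
h=\tfrac12\epsilon^3(1-t)^2,\qquad y=-\ii\epsilon^2(1-t)e^{\ii\varphi},\qquad\hth_a=\tfrac12e^{\ii\varphi},\qquad\theta_a=\ii\epsilon e^{\ii\varphi}.
\]
Then $y^\T\hth_a=0$ and $y^\T\theta_a=-\epsilon^3(1-t)=\dot h$. In particular, $\beta$ does not depend on $\varphi$, and $h\beta\in[\frac12,2]$ for small $\epsilon$. The equation for $\hth_a$ holds if we set $\dot\varphi\triangleq2\gamma_0\epsilon^2(1-t)\beta$. The equation for $y$ holds if we set
\[
\theta_b\triangleq\dot y=\big(\ii\epsilon^2+4\gamma_0\epsilon h\beta\big)e^{\ii\varphi}=O(\epsilon).
\]
With $\hth_b(0)=0$, the linear equation for $\hth_b$ gives $\hth_b=O(\epsilon)$ on $[0,1)$. The projection is thus indeed inactive.

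At $(u,\delta)=(0,0)$, constraint \eqref{eq:ce} reads $0\ge-\alpha(h)$, and \eqref{eq:clf} reads
\[
y^\T\hth_b+\tfrac\lambda2\big(z^2+\|y\|^2-w^2\big)\le0.
\]
Both hold for small $\epsilon$, since $z^2\le1$ and $w\ge2$. Hence $u=0$ is the solution of the QP throughout. The state reaches the boundary at $t=1$, although $\|\theta\|=O(\epsilon)$. Moreover, $\dot\varphi=4\gamma_0h\beta/(\epsilon(1-t))$ is not integrable, so $\hth$ has no limit and the solution cannot be continued. By Theorem~\ref{thm:main}, changing $1/(h(1+h))$ to $1/h^2$ in the update law excludes every such collision.
\end{example}

\begin{example}\label{ex:rate}
\emph{Sharpness of the decay rate.}
Consider \eqref{eq:test} with $\Theta$ the unit disc, $b(r)=r^{-2}$, $\Gamma=\gamma_0I$, $v=0$ and $\alpha(r)=\alpha_0r$. Let $\tau\triangleq z/\sqrt{\gamma_0}$, $\dot\varphi=1/\tau$, and
\[
\hth=\tfrac12e^{\ii\varphi},\qquad y=-\tfrac\ii2\tau e^{\ii\varphi},\qquad\theta=\ii e^{\ii\varphi},\qquad u_1=-\alpha_0z,\qquad u_2=\dot y.
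\]
Then \eqref{eq:law} holds, \eqref{eq:ce} holds with equality, and $\dot z=-(\alpha_0+\frac12\gamma_0^{-1/2})z$. If $z(0)$ is small, then $\|\dot y\|\le1$, and Corollary~\ref{cor:rate} applies with $\alpha_1=\alpha_0+\sqrt8\,\gamma_0^{-1/2}$. The excess rate in \eqref{eq:rate} is therefore optimal up to an absolute constant.
\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}
For regular executions with a parameter in a known compact convex set, the single integral \eqref{eq:cond} decides whether barrier-driven adaptation keeps an untightened safety filter away from the boundary. Among gains of power order, the logarithmic gain is critical for parameters of bounded variation, and the reciprocal gain is critical for measurable parameters. A nonvanishing regressor and a uniformly convex parameter set lower the requirement by an exactly known amount. For linearly bounded executions, exponentiating the reciprocal barrier removes the need to know a bound on the parameter.

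Several questions remain. Our results concern safety only, and we make no claim about stabilization or parameter convergence. They are also continuous-time results with gains that are unbounded near the boundary, so a sampled implementation will need a margin that depends on the sampling period. Finally, it would be useful to know the threshold when several constraints share one estimate, and when the barrier itself depends on the parameter.

\end{document}
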